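# AN ELEMENTARY PROOF OF THE GROENEBOOM–PYKE LIMIT THEOREMS FOR CONVEX MINORANTS OF EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

> Let $\hat f_n$ be the slope of the least concave majorant of the empirical distribution function of $n$ independent Uniform $(0,1)$ observations. A short proof is given of the theorem of Groeneboom and Pyke that $\{n\int_0^1(\hat f_n-1)^2-\log n\}/(3\log n)^{1/2}$ has a standard normal limit. The statistic is reduced to a sum over the cycles of a random permutation, whose characteristic function is estimated directly. The same estimate gives their theorem for Behnen's 2-sample statistic, under the null hypothesis and with the ratio of the sample sizes bounded away from $0$ and $\infty$.

*Key words and phrases.* Grenander estimator, concave majorant, convex minorant, random permutation, spacings, two-sample rank statistics.

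## 1. Introduction.

In 1983, Groeneboom and Pyke found the limiting law of the $L_2$-error of Grenander's (1956) estimator when the true density is Uniform. Let $F_n$ be the empirical distribution function of $n$ independent Uniform $(0,1)$ observations, let $\hat F_n$ be its least concave majorant on $[0,1]$, and let $\hat f_n$ be the slope of $\hat F_n$. Their main theorem states that

$$
(3\log n)^{-1/2}\Big\{n\int_0^1(\hat f_n(t)-1)^2\,dt-\log n\Big\}\to_L Z, \tag{1.1}
$$

where $Z$ denotes throughout a $N(0,1)$ random variable. The statistic had been proposed by Scholz (1983) for combining $p$-values. They also obtained a companion theorem for the 2-sample rank statistic of Behnen (1975), when the samples have the same distribution and comparable sizes.

We know of three methods for proving (1.1). The original one describes $\hat F_n$ by Poisson and Gamma variables conditioned on two sums, and handles the conditioning by a device of Le Cam (1958). Mukherjee and Sen (2018) follow it for other functionals. The second, in Groeneboom (1983), goes through the concave majorant of Brownian motion and strong approximation. The third, in Groeneboom (2021), keeps the conditional description, corrects the limit law of the conditioning variables, and uses Cauchy's formula and saddle points. For the 2-sample theorem, Groeneboom and Pyke combined (1.1) with the strong approximation of Komlós, Major and Tusnády (1975).

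The proof given here uses no conditioned sums, local limit theorems, contour integrals or strong approximations. It starts from the classical correspondence between the segments of a convex minorant and the cycles of a permutation. This is due to Sparre Andersen (1954), to Bohnenblust and Spitzer (see Spitzer, 1956) and to Brunk (1964). Later accounts are in Steele (2002) and Abramson et al. (2011). The related chi-square mixtures for tests against trend appear in Boswell (1966) and Boswell and Brunk (1969), and Dykstra (1991) studied the asymptotic normality of such mixtures.

The work closest to ours in method is that of Alsmeyer et al. (2020). They use the correspondence to prove a central limit theorem for the length of the convex minorant of a centered random walk with finite variance. Our Lemma 3.1 is a relative of their main step. They couple the cycle counts to Poisson variables and verify convergence criteria for triangular arrays. We assume more moments and need only one Taylor expansion.

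Two observations account for the shortness of the proof. First, the correspondence can be applied to independent Exponential variables, because the sum that normalizes them into spacings is removed by an exact identity, (3.7) below. Second, the dependence among the cycle counts never has to be examined. Their means and the generating function of their total are enough.

The correspondence is proved in Section 2, and (1.1) in Section 3. The 2-sample theorem is derived in Section 4 from the same lemma, by a coupling due to Hájek (1960). No result of the papers above is assumed.

## 2. The cycle representation.

The *walk* of $x\in\mathbb R^n$ is the polygon through the points $(k,x_1+\cdots+x_k)$, $0\le k\le n$. Write $\tilde x_k$ for the slope on $(k-1,k)$ of its greatest convex minorant. The vector $\tilde x$ is nondecreasing and has the same sum as $x$, and each $\tilde x_k$ is an average of coordinates of $x$. It depends continuously on $x$, since two walks that are uniformly within $\varepsilon$ have minorants that are uniformly within $\varepsilon$.

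For $C\subset\{1,\dots,n\}$, let $|C|$ be the size of $C$ and put $x(C)=\sum_{i\in C}x_i$. For permutations $\pi$ and $\sigma$ of $\{1,\dots,n\}$, let $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$, and let $P_\sigma x$ be obtained by replacing each $x_i$ with the average $x(C)/|C|$ over the cycle $C$ of $\sigma$ containing $i$. Sums and products indexed by $C$ always run over the cycles of $\sigma$. Thus $P_\sigma$ is an orthogonal projection that fixes constant vectors, and in the Euclidean norm

$$
\|P_\sigma x\|^2=\sum_C x(C)^2/|C|.
$$

The first lemma is the Bohnenblust–Spitzer bijection. Ties are treated by perturbation, as in Alsmeyer et al. (2020).

**LEMMA 2.1.** *For each $x\in\mathbb R^n$ there is a bijection $\sigma\mapsto\pi$ of the set of permutations such that $\widetilde{x^\pi}$ is the nondecreasing rearrangement of $P_\sigma x$.*

**PROOF.** Suppose first that distinct nonempty sets of indices give distinct averages of $x$. Consider a cycle $(i_1,\dots,i_j)$ of $\sigma$ with average $a$. The numbers $t_k=\sum_{l\le k}(x_{i_l}-a)$, $0\le k<j$, are distinct, since no proper subset of the cycle has average $a$. If the cycle is listed starting from $i_{k+1}$, then at the interior integer times its walk exceeds its chord by the amounts $t_l-t_k$, $l\ne k$. Hence exactly one starting point keeps the walk above the chord, namely the one for which $t_k$ is smallest.

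List every cycle from this starting point, and concatenate the lists in order of increasing average. Call the result $(\pi(1),\dots,\pi(n))$. The chords now form a convex polygon that lies below the walk of $x^\pi$ and has its vertices on that walk. This polygon is therefore the greatest convex minorant, and its slopes are as claimed. Since the averages are distinct, its vertices show where to cut $\pi$ in order to recover the cycles of $\sigma$. So the map $\sigma\mapsto\pi$ is injective, and hence bijective.

The vectors excluded so far lie in finitely many hyperplanes, so every $x$ is a limit of vectors already treated. There are only finitely many bijections, and so a single one serves along a subsequence. By continuity it serves for $x$. □

From now on $\sigma$ is a uniformly distributed permutation, independent of all other random variables, and $\kappa$ is its number of cycles.

**THEOREM 2.1.** *If $X=(X_1,\dots,X_n)$ is exchangeable and $h$ is a Borel function on an interval containing the values of the $X_i$, then*

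$$
\sum_{k=1}^n h(\tilde X_k)=_L\sum_C|C|\,h\big(X(C)/|C|\big). \tag{2.1}
$$

**PROOF.** If $\pi$ is a uniform permutation independent of $X$, then $X=_LX^\pi$. For each fixed $x$, Lemma 2.1 shows that $\sum_kh\big((\widetilde{x^\pi})_k\big)=_L\sum_kh\big((P_\sigma x)_k\big)$. Integrate with respect to the law of $X$. □

Only two standard facts about $\sigma$ will be needed.

**LEMMA 2.2.** *For every function $g$ and every complex $z$,*

$$
E\sum_C g(|C|)=\sum_{j=1}^n\frac{g(j)}{j}, \tag{2.2}
$$

$$
Ez^{\kappa}=\prod_{k=1}^n\Big(1+\frac{z-1}{k}\Big). \tag{2.3}
$$

**PROOF.** There are $n!/\{(n-j)!\,j\}$ possible cycles of length $j$, and each occurs with probability $(n-j)!/n!$. This gives (2.2). A permutation of $\{1,\dots,k\}$ arises uniquely from one of $\{1,\dots,k-1\}$, either by making $k$ a new cycle or by inserting it after one of the $k-1$ other elements. The sum of $z^\kappa$ over all permutations is therefore $\prod_{k\le n}(z+k-1)$, which gives (2.3). □

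## 3. The one-sample limit theorem.

We begin with the limit law that underlies both statistics. The letter $c$ stands for constants that do not depend on $j$, $n$ or $t$.

**LEMMA 3.1.** *For each $n$, let $Y_1,\dots,Y_n$ be independent and identically distributed, with $EY_1=0$, $EY_1^2=1$ and $EY_1^6\le M$. Their law may depend on $n$, but $M$ may not. Put $Q_n=\|P_\sigma Y\|^2=\sum_CY(C)^2/|C|$. Then*

$$
(3\log n)^{-1/2}(Q_n-\log n)\to_LZ.
$$

**PROOF.** Let $W_j=(Y_1+\cdots+Y_j)^2/j$, and let $\psi_j$ be its characteristic function. Expanding the powers gives

$$
EW_j=1,\qquad EW_j^2=3+(EY_1^4-3)/j,\qquad EW_j^3\le 3^6M.
$$

For the last bound, note that a product of six of the $Y_i$ has mean zero unless it involves at most three distinct indices. There are at most $3^6j^3$ such products, and each has mean at most $M$ by Hölder's inequality.

Let $|t|\le\frac12$ and $z=1+it-\frac32t^2$. Then $|z|^2=1-2t^2+\frac94t^4\le1$, and Taylor's formula gives

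$$
|\psi_j(t)-z|\le c\,(t^2/j+|t|^3).
$$

Given $\sigma$, the terms of $Q_n$ are independent, so $Ee^{itQ_n}=E\prod_C\psi_{|C|}(t)$. For numbers in the closed unit disc, $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$. Hence, by (2.2),

$$
\big|Ee^{itQ_n}-Ez^\kappa\big|\le\sum_{j=1}^n\frac{|\psi_j(t)-z|}{j}\le c\,\{t^2+|t|^3(1+\log n)\}. \tag{3.1}
$$

By (2.3), uniformly in $n$ as $t\to0$,

$$
Ez^\kappa=\exp\Big\{(z-1)\sum_{k=1}^n\frac1k+O(t^2)\Big\}=\exp\big\{it\log n-\tfrac32t^2\log n+O(|t|)\big\}. \tag{3.2}
$$

Take $t=s(3\log n)^{-1/2}$ with $s$ fixed. The bound in (3.1) tends to $0$, and (3.2) then shows that $Ee^{it(Q_n-\log n)}\to e^{-s^2/2}$. □

Now let $\xi_1,\xi_2,\dots$ be independent Exp(1) variables, with partial sums $S_j$. With $\xi=(\xi_1,\dots,\xi_n)$, define

$$
R_n=\sum_{k=1}^n\frac{(\tilde\xi_k-1)^2}{\tilde\xi_k}. \tag{3.3}
$$

**LEMMA 3.2.** $(3\log n)^{-1/2}(R_n-\log n)\to_LZ$.

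**PROOF.** By Theorem 2.1, $R_n$ has the same law as

$$
R_n^*=\sum_C\frac{(\xi(C)-|C|)^2}{\xi(C)}.
$$

Replacing each denominator by $|C|$ turns this into the $Q_n$ of Lemma 3.1, with $Y_i=\xi_i-1$. (Groeneboom and Pyke write down the same replacement in their (3.5b).) It suffices to show that $R_n^*-Q_n=O_p(1)$.

A given cycle of length $j$ contributes to this difference a term whose absolute value is distributed as $\Delta_j=|S_j-j|^3/(jS_j)$. Since $E\Delta_1=\infty$, we take cube roots. By the Cauchy–Schwarz inequality and the relation $\Gamma(j-\frac23)/\Gamma(j)\sim j^{-2/3}$,

$$
E\Delta_j^{1/3}\le j^{-1/3}\big\{E(S_j-j)^2\;ES_j^{-2/3}\big\}^{1/2}=j^{1/6}\Big\{\frac{\Gamma(j-\frac23)}{\Gamma(j)}\Big\}^{1/2}\le c\,j^{-1/6} \tag{3.4}
$$

for all $j\ge1$. The cube root is subadditive, so (2.2) gives

$$
E|R_n^*-Q_n|^{1/3}\le c\sum_{j=1}^\infty j^{-7/6}<\infty. \qquad\square
$$

It remains to express the statistic in terms of $R_n$.

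**THEOREM 3.1.** *For a sample of size $n$ from the Uniform $(0,1)$ distribution, let $L_n=\int_0^1(\hat f_n(t)-1)^2\,dt$. Then, as $n\to\infty$,*

$$
(3\log n)^{-1/2}(nL_n-\log n)\to_LZ. \tag{3.5}
$$

**PROOF.** Write $S=S_{n+1}$, and realize the order statistics in the usual way as $S_k/S$, $1\le k\le n$. The map $(u,v)\mapsto(v/S,u/n)$ sends the points $(k,S_k)$ of the walk of $\xi$ to the upper corners $(S_k/S,k/n)$ of the graph of $F_n$. Since it interchanges the axes, it sends the convex minorant of the walk to the graph of $\hat F_n$ over $[0,S_n/S]$. Beyond $S_n/S$ that graph is horizontal.

Thus, for $k=1,\dots,n$, the density $\hat f_n$ equals $S/(n\tilde\xi_k)$ on consecutive intervals of lengths $\tilde\xi_k/S$, and it vanishes afterwards. Since $\int\hat f_n=1$,

$$
nL_n=n\int_0^1\hat f_n^{\,2}-n=\frac Sn\sum_{k=1}^n\frac1{\tilde\xi_k}-n. \tag{3.6}
$$

Expanding the square in (3.3) and using $\sum\tilde\xi_k=S-\xi_{n+1}$, we get $\sum1/\tilde\xi_k=R_n+\xi_{n+1}+2n-S$. Substitution in (3.6) gives the identity

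$$
nL_n=\frac Sn\,(R_n+\xi_{n+1})-\frac{(S-n)^2}{n}. \tag{3.7}
$$

Here $S-n=O_p(n^{1/2})$ by Chebyshev's inequality, and $R_n=O_p(\log n)$ by Lemma 3.2. Hence $nL_n=R_n+O_p(1)$, and (3.5) follows from Lemma 3.2. □

**REMARK 3.1.** This is Theorem 3.1 of Groeneboom and Pyke (1983), in the form given in their abstract. Their display (3.21) subtracts a further $n$ because $L_n$ stands there, as in their (3.1), for $\int\hat f_n^{\,2}$.

## 4. Asymptotic normality of the two-sample statistic.

Take independent Uniform $(0,1)$ samples of sizes $m$ and $n$, and put $N=m+n$ and $\lambda=m/N$. Let $x_k$ be $1$ if the $k$th smallest pooled observation belongs to the first sample, and $0$ otherwise. Then $x=(x_1,\dots,x_N)$ is uniformly distributed over the 0–1 vectors with $m$ ones. In this section the results of Sections 2 and 3 are used with $N$ in place of $n$.

With the conventions of Groeneboom and Pyke, the 2-sample empirical distribution function $\bar F_m=F_m\circ H_N^{-1}$ is the right-continuous distribution function with mass $x_k/m$ at $k/(N+1)$, $1\le k\le N$. Let $G$ be its greatest convex minorant on $[0,1]$, and let $\tilde f_{m,N}$ be the right-continuous slope of $G$. Behnen's statistic is

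$$
T_N=\sup_{J\in\mathcal M}\int_{(0,1)}J\,d\bar F_m,
$$

where $\mathcal M$ consists of the nondecreasing right-continuous step functions on $[0,1]$ with finitely many jumps, $\int_0^1J=0$ and $\int_0^1J^2=1$.

The first equality in the next lemma was known to Behnen and to Scholz. We include the short proof.

**LEMMA 4.1.** *One has $T_N=\|\tilde f_{m,N}-1\|_2$, and*

$$
\|\tilde f_{m,N}-1\|_2^2=\frac{N+1}{m^2}\sum_{k=1}^N(\tilde x_k-\lambda)^2+\frac1N. \tag{4.1}
$$

**PROOF.** The graph of $G$ is the lower convex hull of the origin and the right endpoints of the steps of $\bar F_m$. These endpoints are

$$
\Big(\frac{k+1}{N+1},\ \frac{x_1+\cdots+x_k}{m}\Big),\qquad0\le k\le N.
$$

So on the $N+1$ consecutive intervals of length $1/(N+1)$, the slope $\tilde f_{m,N}$ takes first the value $0$ and then the values $(N+1)\tilde x_k/m$, $1\le k\le N$. Hence $\|\tilde f_{m,N}-1\|_2^2=(N+1)m^{-2}\sum\tilde x_k^2-1$. This is (4.1), because $\sum\tilde x_k=m$. In particular the norm is positive.

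For $0<t<1$ we have

$$
\int_{[t,1)}d\bar F_m=1-\bar F_m(t-)\le1-G(t)=\int_t^1\tilde f_{m,N},
$$

with equality when $G$ has a vertex at $t$. On $(0,1)$, each $J\in\mathcal M$ is a constant plus a nonnegative combination of indicators of intervals $[t,1)$. Therefore

$$
\int_{(0,1)}J\,d\bar F_m\le\int_0^1J\tilde f_{m,N}=\int_0^1J\,(\tilde f_{m,N}-1)\le\|\tilde f_{m,N}-1\|_2.
$$

Both inequalities are equalities for $J=(\tilde f_{m,N}-1)/\|\tilde f_{m,N}-1\|_2$, which belongs to $\mathcal M$ and jumps only at vertices of $G$. □

Put $v=\lambda(1-\lambda)$ and $A_N=v^{-1}\sum_{k=1}^N(\tilde x_k-\lambda)^2$. A scalar subtracted from a vector is understood to be subtracted from each coordinate.

**LEMMA 4.2.** *If $N\to\infty$ with $\lambda$ bounded away from $0$ and $1$, then $(3\log N)^{-1/2}(A_N-\log N)\to_LZ$.*

**PROOF.** Theorem 2.1 allows ties, and so $vA_N=_L\|P_\sigma(x-\lambda)\|^2$. Following Hájek (1960), we couple $x$ to a vector with independent coordinates. Let $V_1,\dots,V_N$ be independent Uniform $(0,1)$ variables. Realize $x_i$ as the indicator that $V_i$ is among the $m$ smallest, and let $y_i$ be the indicator that $V_i\le\lambda$. Write $\bar y$ for the average of the $y_i$.

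The variables $Y_i=v^{-1/2}(y_i-\lambda)$ are uniformly bounded and satisfy the conditions of Lemma 3.1. Since $P_\sigma$ is an orthogonal projection that fixes constants,

$$
\|P_\sigma(y-\bar y)\|^2=\|P_\sigma(y-\lambda)\|^2-N(\bar y-\lambda)^2=vQ_N+O_p(1). \tag{4.2}
$$

Now let $d=(x-\lambda)-(y-\bar y)$, which is $x-y$ centered at its average. One of the sets $\{i:x_i=1\}$ and $\{i:y_i=1\}$ contains the other, so $\|d\|^2\le\|x-y\|^2=N|\bar y-\lambda|$. By exchangeability,

$$
Ed_1^2\le E|\bar y-\lambda|\le N^{-1/2}.
$$

As the $d_i$ are exchangeable and sum to zero, $Ed_1d_2\le0$. Thus $E\,d(C)^2\le|C|\,N^{-1/2}$ for each fixed set $C$, and (2.2) gives

$$
E\|P_\sigma d\|^2\le N^{-1/2}(1+\log N). \tag{4.3}
$$

(Soloff, Guntuboyina and Pitman (2019) give an exact formula for such expectations.)

By (4.2) and Lemma 3.1, $\|P_\sigma(y-\bar y)\|=O_p((\log N)^{1/2})$. Together with (4.3), this yields

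$$
\Big|\,\|P_\sigma(x-\lambda)\|^2-\|P_\sigma(y-\bar y)\|^2\Big|\le\|P_\sigma d\|\,\big(2\|P_\sigma(y-\bar y)\|+\|P_\sigma d\|\big)=O_p(N^{-1/4}\log N).
$$

Hence $v^{-1}\|P_\sigma(x-\lambda)\|^2=Q_N+O_p(1)$, and Lemma 3.1 applies. □

We can now deduce Theorem 5.1 of Groeneboom and Pyke (1983).

**THEOREM 4.1.** *For two independent Uniform $(0,1)$ samples, $T_N=\|\tilde f_{m,N}-1\|_2$. If $N\to\infty$ with $\lambda=m/N$ bounded away from $0$ and $1$, then*

$$
(3\log m)^{-1/2}\Big\{\frac{N\lambda}{1-\lambda}\,T_N^2-\log m\Big\}\to_LZ.
$$

**PROOF.** By Lemmas 4.1 and 4.2,

$$
\frac{N\lambda}{1-\lambda}\,T_N^2=\frac{N+1}{N}A_N+\frac{\lambda}{1-\lambda}=A_N+O_p(1).
$$

Since $\log m=\log N+O(1)$, the result follows from Lemma 4.2. □

## 5. Concluding remarks.

The norming constants can be read off from the Gaussian case of Lemma 3.1. If the $Y_i$ are normal, then given $\sigma$ the variable $Q_n$ is chi-square with $\kappa$ degrees of freedom. By (2.3), the mean and the variance of $\kappa$ are both $\log n+O(1)$. The variance $3\log n$ thus consists of $2\log n$ from the chi-square law and $\log n$ from the number of segments. Inequality (3.1) shows that the law of the $Y_i$ does not affect the limit.

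The vector $\tilde Y$ is the isotonic least squares fit to $Y$, and $\|\tilde Y\|^2=_LQ_n$ by Theorem 2.1. Under its moment conditions, Lemma 3.1 is therefore also a central limit theorem for the squared error of isotonic regression when the signal is zero.

Groeneboom and Pyke reach their 2-sample theorem through an intermediate result on truncated Brownian bridges, their Theorem 4.1. That result is not needed here and has not been reproved. Nor have we treated the more general functionals of Mukherjee and Sen (2018) and Groeneboom (2021).
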